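# Perfect Clustering by Max-MMD Binary Splitting: A Short Proof, a Counterexample and a Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakrabarty, Chakraborty and De (2025) cluster data by recursive binary splitting based on a weighted Maximum Mean Discrepancy (MMD). Their main theorem asserts that the oracle algorithm CURBS-I\* recovers any number $K\ge2$ of populations exactly in large samples. We show that this assertion is false for every $K\ge4$, so it cannot be proved as stated. We give a short proof for $K\le3$, the full range of $K$ in which it is true. The same proof covers every $K$ under a condition on the pairwise MMDs. It also covers every $K$ without that condition if each split is followed by one reassignment pass. The argument is elementary and gives an explicit sufficient sample size that does not depend on the kernel or the distances between populations. Parallel results hold for the perfect order preserving (POP) property of CURBS-II\*.

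## 1 Introduction

A divisive clustering method needs a rule for splitting a group and a rule for stopping. One classical way to split is to grow a splinter group one observation at a time (Macnaughton-Smith et al., 1964). The separation between two groups can be measured by the MMD (Gretton et al., 2012), and weighted criteria of this kind are closely related to kernel $k$-means (see Jegelka et al., 2009, and França et al., 2017). Chakrabarty, Chakraborty and De (2025), cited below as CCD, build both rules from a greedily maximized weighted MMD. Their Theorem 2 claims perfect clustering in an oracle setting whenever the sample is large and every population forms a non-vanishing fraction of it. Their Theorem 3 claims the POP property of Sarkar and Ghosh (2020) when the number of clusters is supplied.

The only earlier argument for these claims that we know is that of CCD. It treats $K=2$, $K=3$ and $K>3$ separately, computes the criterion explicitly along the greedy path, and locates its minimum by subsequence arguments. We keep its outline: the stopping rule decides correctly, a split does not divide a population, and induction finishes the proof. We replace the computations by one observation: the greedy rule maximizes the norm of a partial sum of centred vectors. Comparing two consecutive steps then shows what must happen for the rule to leave a population unfinished. This is impossible with three populations, but it does occur with four.

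This paper establishes the following.

1. The stopping rule is correct on unions of populations, for every $K$, once $n_{\min}^3\ge n^2$. Here $n$ is the total sample size and $n_{\min}$ is the size of the smallest population (Theorem 1).
2. Perfect clustering holds as claimed for $K\le3$. For general $K$ it holds under a condition on the pairwise MMDs, or after a one-pass repair of the splitting rule (Theorem 2).
3. For every $K\ge4$, there are fixed distributions and fixed positive proportions for which the original algorithm almost surely fails in all large samples (Theorem 3).
4. The POP property holds in the same three situations and fails in the same example (Theorem 4).

Two ingredients are borrowed. Lemma 2 is a Hilbert space form of the fact that a noiseless CUSUM statistic peaks at a change point (Venkatraman, 1992; see also Fryzlewicz, 2014). CCD obtain their version of it from the convexity of explicit formulas. The repair is one assignment step of kernel $k$-means (Lloyd, 1982; Dhillon et al., 2004). Zhang et al. (2026) study a related one-pass assignment for other clustering methods.

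Section 2 sets up the geometry and Section 3 describes the algorithms. Section 4 states the results, Section 5 gives two numerical illustrations, and Section 6 notes what is left open. The proofs follow the references.

## 2 Prologue: The oracle distance as a norm

Let $k$ be a characteristic kernel on a separable metric space $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H$. Thus the affine map $P\mapsto\mu(P)=\int k(\cdot,x)\,dP(x)$ is injective on probability measures. The squared MMD is $d(P,Q)=\|\mu(P)-\mu(Q)\|^2$ (see Gretton et al., 2012).

The dataset $\mathcal D$ is partitioned into $K\ge2$ samples $\mathcal D_1,\dots,\mathcal D_K$, which we call populations. They have sizes $n_j$ and empirical distributions $\widehat P_j$. Write
$$n=\sum_j n_j,\qquad n_{\min}=\min_j n_j,\qquad \mu_j=\mu(\widehat P_j),\qquad d_{ij}=\|\mu_i-\mu_j\|^2 .$$
As in CCD, the $\widehat P_j$ are understood to be distinct. This holds whenever no value occurs in two samples, and it holds almost surely for large samples from distinct laws.

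A nonempty set of observations is *pure* if it lies within one population, and *mixed* otherwise. It is *intact* if it is a union of whole populations. For nonempty $A,B\subseteq\mathcal D$, CCD define the representative distribution and the oracle distance by
$$\widetilde P_A=\sum_j\frac{|A\cap\mathcal D_j|}{|A|}\widehat P_j,\qquad d_w^*(A,B)=\frac{|A||B|}{|A|+|B|}\,d(\widetilde P_A,\widetilde P_B).$$

Fix $\mathcal E\subseteq\mathcal D$ with $|\mathcal E|=m\ge2$. To each $x\in\mathcal E\cap\mathcal D_j$ attach the vector
$$z(x)=\mu_j-\mu(\widetilde P_{\mathcal E}).$$
These vectors sum to zero over $\mathcal E$. Two of them are equal exactly when the observations belong to the same population. If $C\subset\mathcal E$ has $r$ elements, $0<r<m$, and $S=\sum_{x\in C}z(x)$, then
$$d_w^*(C,\mathcal E\setminus C)=\frac{r(m-r)}{m}\Big\|\frac Sr+\frac S{m-r}\Big\|^2=\frac{m\|S\|^2}{r(m-r)}.\tag{1}$$

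## 3 Clustering Methodology

The starred algorithms below are those of CCD. All our results hold however ties are broken.

> **Algorithm BS\*: Oracle Binary Splitting**
>
> **Input:** A set $\mathcal E$ of size $m$. Put $C^{(0)}=\emptyset$.
> 1. For $r=1,\dots,m-1$, choose $x_r\in\mathcal E\setminus C^{(r-1)}$ so that $C^{(r)}=C^{(r-1)}\cup\{x_r\}$ maximizes $d_w^*(C^{(r)},\mathcal E\setminus C^{(r)})$.
> 2. Let $a$ be an index $r$ at which this value is largest.
>
> **Output:** $C^{(a)}$ and $\mathcal E\setminus C^{(a)}$.

Call the remaining observation $x_m$, and put
$$z_r=z(x_r),\qquad S_r=z_1+\dots+z_r,\qquad f(r)=\frac{\|S_r\|^2}{r(m-r)}\quad(0<r<m).$$
Then $S_0=S_m=0$. By (1), *step $r$ chooses an available vector that maximizes $\|S_r\|$, and $a$ maximizes $f$.* In particular, $z_1$ has the largest norm of all the vectors.

Our repair adds one pass through the data.

> **Algorithm BS†: Binary Splitting with Reassignment**
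> 1. Let $A,B$ be the output of BS\* on $\mathcal E$. If $d_w^*(A,B)=0$, return $A,B$.
> 2. Otherwise return $A'=\{x\in\mathcal E: d(\widetilde P_{\{x\}},\widetilde P_A)\le d(\widetilde P_{\{x\}},\widetilde P_B)\}$ and $\mathcal E\setminus A'$.

**Remark 1.** With empirical distributions in place of representative ones, the extra pass needs no labels and takes $O(m^2)$ operations.

### 3.1 Unspecified number of populations

> **Algorithm SCC\*: Oracle Single Cluster Checking**
> 1. Run BS\* on $\mathcal E$, and let $b\ne a$ minimize $f$.
> 2. Put $V^*=f(a)/f(b)$. On a pure set $f\equiv0$, and the convention is $V^*=1$.
> 3. Put $H^*=\dfrac{a(m-a)}{b(m-b)}$. Put $R^*=\dfrac{a(m-b)}{b(m-a)}$ if $b<a$, and $R^*=\dfrac{b(m-a)}{a(m-b)}$ if $b>a$.
>
> **Output:** Accept if $|V^*-R^*/H^*|>|V^*-1|$, and reject otherwise.

The indices $a$ and $b$ are called $N^*_{max}$ and $N^*_{min}$ in CCD.

> **Algorithm CURBS-I\***
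>
> Start with the single cluster $\mathcal D$. As long as SCC\* rejects some cluster, replace that cluster by its two parts under BS\*.

### 3.2 Prefixed number of populations

> **Algorithm CURBS-II\***
>
> **Input:** $\mathcal D$ and a number $J$ with $2\le J\le n$. Start with the single cluster $\mathcal D$. For $i=1,\dots,J-1$:
> 1. Split each of the $i$ current clusters by BS\*.
> 2. Go through the pairs of resulting pieces in increasing order of $d_w^*$, joining the clusters that contain them, until $i+1$ clusters remain.

A singleton is left unsplit. CCD describe Step 2 as merging the $i-1$ closest pairs. The wording above agrees with theirs whenever their rule produces the intended $i+1$ clusters.

## 4 Oracle analysis of the clustering algorithms

### 4.1 Algorithm CURBS-I\*

**Theorem 1.** *Let $K\ge2$ and $n_{\min}^3\ge n^2$. Then SCC\* accepts an intact set if and only if it is pure.*

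**Definition 4.1.** A clustering algorithm is *Perfect* on $\mathcal D$ if its output is $\{\mathcal D_1,\dots,\mathcal D_K\}$.

With $t_+=\max(t,0)$, consider the condition
$$2n_jd_{ij}>\sum_{l=1}^K n_l\,(d_{jl}-d_{ij}-d_{il})_+\qquad\text{for all }i\ne j.\tag{A}$$
It holds, for instance, if the squared MMDs $d_{ij}$ obey the triangle inequality.

**Theorem 2.** *Let $n_{\min}^3\ge n^2$. Then CURBS-I\* is Perfect in each of the following cases:*

*(a) $K\le3$;*

*(b) $K$ is arbitrary and (A) holds;*

*(c) $K$ is arbitrary and the splits are made by BS† instead of BS\*.*

If $n_{\min}\ge\delta n$, the size condition holds as soon as $n\ge\delta^{-3}$. It therefore holds for all large $n$ under the hypothesis of CCD that $\liminf n_j/n>0$ for every $j$. Thus part (a) contains their Theorem 2 for $K\le3$, and part (c) gives its conclusion for the repaired algorithm and every $K$. The next result shows that part (a) cannot be extended.

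**Theorem 3.** *Let $K\ge4$. Suppose that $\mathcal X$ has at least three points and that $k$ is bounded, continuous and characteristic. There are distinct distributions $P_1,\dots,P_K$ with the following property. Let $\mathcal D_j$ consist of the first $n_j$ terms of an i.i.d. sequence from $P_j$, where*
$$n_1=N,\qquad n_2=n_3=2N,\qquad n_4=\dots=n_K=\frac{5N}{K-3},$$
*and $N$ runs through the multiples of $K-3$. Almost surely, for all large $N$, both parts produced by BS\* on $\mathcal D$ meet $\mathcal D_2$. In particular, CURBS-I\* is not Perfect.*

**Remark 2.** The step of CCD that fails here is Lemma 3(b) of their supplement. It asserts that a population, once begun, is transferred in full. It is deduced from the case $K=3$ by pooling the later populations into one mixture. However, the greedy rule compares the current population with each later one separately, and one of them can overtake it.

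### 4.2 Algorithm CURBS-II\*

**Definition 4.2** (Sarkar and Ghosh, 2020). An algorithm that returns $J$ clusters is *POP* if it is Perfect for $J=K$, its clusters are intact for $J<K$, and its clusters are pure for $J>K$.

**Theorem 4.** *Suppose that no value occurs in two different populations. In each of the cases (a), (b) and (c) of Theorem 2, CURBS-II\* is POP, whatever the sample sizes. In the setting of Theorem 3, the original CURBS-II\* is almost surely not POP for all large $N$.*

The first assumption ensures that sets drawn from disjoint collections of populations are at positive oracle distance. CCD use this property implicitly.

## 5 Numerical Results

### 5.1 A four-population example

The counterexample is built on the planar vectors
$$v_1=(0,25),\quad v_2=(1,-2),\quad v_3=(24,-3),\quad v_4=(-10,-3).\tag{2}$$
They satisfy $v_1+2v_2+2v_3+5v_4=0$, and their squared norms are $625$, $5$, $585$ and $109$.

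Suppose that the sizes are $(100,200,200,500)$ and that $z(x)=v_j$ on $\mathcal D_j$, up to a common scale. BS\* first takes all of $\mathcal D_1$. After $p$ further observations from $\mathcal D_2$, the partial sum $S$ satisfies
$$\|S+v_2\|^2-\|S+v_3\|^2=50(100-p)-580.$$
This first becomes negative at $p=89$, so the path is as follows.

| Steps | Population taken | $S_r$ at the last step | $f(r)$ at the last step |
|---|---|---|---|
| 1–100 | $\mathcal D_1$ | $(0,2500)$ | 69.4 |
| 101–189 | $\mathcal D_2$ | $(89,2322)$ | 35.2 |
| 190–389 | $\mathcal D_3$ | $(4889,1722)$ | **113.0** |
| 390–500 | $\mathcal D_2$ | $(5000,1500)$ | 109.0 |
| 501–1000 | $\mathcal D_4$ | $(0,0)$ | – |

By Lemma 2 below, $f$ is largest at the end of a run. Hence $a=389$, and $\mathcal D_2$ is divided into parts of sizes 89 and 111.

### 5.2 The Phoneme data

CCD (Section 5.2) tabulate $d_{ij}$ for five phonemes with 400 curves each. The smallest entry is $0.056$. The tabulated values violate the triangle inequality only once, by $0.658-0.576-0.056=0.026$. This is well below $2\times0.056$, so (A) holds. Since $400^3\ge2000^2$, Theorem 2(b) shows that the original CURBS-I\* is Perfect on this dataset.

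## 6 Epilogue

The perfect clustering theorem of CCD holds as stated exactly when $K\le3$, and one reassignment pass restores it for all $K$. Condition (A) is only a sufficient condition for the original algorithm to succeed. Our counterexample to the POP property uses $J=2$, and it does not decide whether the original CURBS-II\* is always Perfect at $J=K$. Like the theorems of CCD, our results concern the oracle setting, where all members of a population carry the same vector. They give no guarantee for the data-driven algorithms.

## 7 Proofs and technical details

Complete proofs appear in the Supplementary Material below. They use no result of CCD.

## Supplementary Material

### Proof of Theorem 1

Say that BS\* has an *interruption at $r$* if $z_{r+1}\ne z_r$ although $z_s=z_r$ for some $s>r+1$.

**Lemma 1.** *Suppose there is an interruption at $r$, and put $e=z_{r+1}-z_r$. Then*

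*(a) $\langle z_r,e\rangle\ge0$;*

*(b) $x_r$ is not in the population of $x_1$;*

*(c) $x_{r+1},\dots,x_m$ come from at least three populations.*

*In particular, BS\* always begins by taking all members of one population in $\mathcal E$, and an interruption requires at least four populations.*

*Proof.* The vector $z_{r+1}$ was available at step $r$, and a copy of $z_r$ was available at step $r+1$. Hence $\|S_r+e\|\le\|S_r\|$ and $\|S_r+z_r+e\|\ge\|S_r+z_r\|$. Expanding the squares gives
$$2\langle S_r,e\rangle+\|e\|^2\;\le\;0\;\le\;2\langle S_r+z_r,e\rangle+\|e\|^2.\tag{3}$$
Subtracting the left side from the right side proves (a).

By (a), $\|z_{r+1}\|^2\ge\|z_r\|^2+\|e\|^2>\|z_r\|^2$. Since $z_1$ has the largest norm, (b) follows.

If (c) failed, then $-S_r=z_{r+1}+\dots+z_m=pz_r+q(z_r+e)$ with integers $p,q\ge1$. The right side of (3) would equal
$$-2(p+q-1)\langle z_r,e\rangle-(2q-1)\|e\|^2,$$
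which is negative by (a). This contradicts (3). ∎

Now let $\mathcal E$ be intact. Since $n_{\min}^3\ge n^2\ge4n_{\min}^2$, we have $m\ge4$, so $b$ is defined. The definitions of $R^*$ and $H^*$ give
$$\rho:=\frac{R^*}{H^*}=\Big(\max\Big\{\frac ba,\frac{m-b}{m-a}\Big\}\Big)^2>1.\tag{4}$$
A pure set has $V^*=1$ and is therefore accepted.

Suppose that $\mathcal E$ is mixed, so that $M:=\|z_1\|>0$. We first check that $f>0$, so that $V^*$ is well defined. If not, take the least $r\in\{2,\dots,m-1\}$ with $S_r=0$. Step $r$ maximized $\|S_r\|$, so all of $z_r,\dots,z_m$ equal $-S_{r-1}\ne0$. Then $S_m=-(m-r)S_{r-1}\ne0$, a contradiction.

Let $q\ge n_{\min}$ be the size of the population of $x_1$. Consider the strictly increasing function $g(s)=M^2s/(m-s)$ on $0<s<m$. By Lemma 1, $f(r)=g(r)$ for $r\le q$. Also $\|S_a\|\le M\min(a,m-a)$, because $S_a$ is a sum of $a$ of the vectors and $-S_a$ is the sum of the others. Hence
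$$g(q)=f(q)\le f(a)\le g\big(\min(a,m-a)\big).$$
So $\min(a,m-a)\ge q$, and (4) gives $\rho<m^2/q^2$. Using $q^3\ge n^2\ge m^2$, we obtain
$$V^*\ge\frac{f(q)}{f(1)}=\frac{q(m-1)}{m-q}\ge q\ge\frac{m^2}{q^2}>\rho>1.$$
Thus $|V^*-\rho|<|V^*-1|$, and $\mathcal E$ is rejected. ∎

### Proof of Theorem 2

**Lemma 2.** *If $\mathcal E$ is mixed, then $z_a\ne z_{a+1}$.*

*Proof.* Put $\lambda=f(a)\ge f(1)>0$ and $h(r)=\|S_r\|^2-\lambda r(m-r)$. Then $h\le0$ on $\{0,\dots,m\}$ and $h(a)=0$. If $z_a=z_{a+1}$, then $S_{a\pm1}=S_a\pm z_a$, and so
$$0\ge h(a-1)+h(a+1)-2h(a)=2\|z_a\|^2+2\lambda>0,$$
a contradiction. ∎

**Lemma 3.** *In each of the cases (a), (b) and (c), a mixed intact set $\mathcal E$ is split into two nonempty intact sets. No condition on the sample sizes is needed.*

*Proof.* If there is no interruption, each population occupies one block of consecutive steps, and by Lemma 2 the cut falls between two blocks. So in cases (a) and (b) it suffices to exclude interruptions.

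*Case (a).* By Lemma 1, an interruption requires four populations.

*Case (b).* Suppose there is an interruption with $x_r\in\mathcal D_i$ and $x_{r+1}\in\mathcal D_j$. With sums over the populations $\mathcal D_l\subseteq\mathcal E$, we have $mz_r=\sum_l n_l(\mu_i-\mu_l)$ and $e=\mu_j-\mu_i$. Therefore
$$-2m\langle z_r,e\rangle=2\sum_l n_l\langle\mu_i-\mu_l,\mu_i-\mu_j\rangle=\sum_l n_l(d_{ij}+d_{il}-d_{jl}).$$
The term $l=j$ equals $2n_jd_{ij}$, and by (A) it outweighs all the negative terms. Hence $\langle z_r,e\rangle<0$, contrary to Lemma 1(a).

*Case (c).* Let $A,B$ be the output of BS\*, and let $\alpha,\beta$ be the averages of $z(x)$ over $A$ and over $B$. They differ, because $f(a)\ge f(1)>0$. BS† places $x$ in $A'$ exactly when $\varphi(z(x))\ge0$, where
$$\varphi(z)=\|z-\beta\|^2-\|z-\alpha\|^2.$$
This decision depends only on the population of $x$. Since $\varphi$ is affine, its average over $A$ is $\|\alpha-\beta\|^2>0$, and its average over $B$ is $-\|\alpha-\beta\|^2<0$. So both output sets are nonempty. ∎

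The initial cluster $\mathcal D$ is intact. By Theorem 1 and Lemma 3, a pure intact cluster is kept, while a mixed intact cluster is replaced by two intact clusters. The algorithm therefore stops after exactly $K-1$ splits, with output $\{\mathcal D_1,\dots,\mathcal D_K\}$. ∎

### Proof of Theorem 3

We first show that the example of Section 5.1 survives small perturbations. Regard the vectors (2) as elements of a plane in $\mathcal H$.

**Lemma 4.** *There are absolute constants $\varepsilon\in(0,1)$ and $N_0$ with the following property. Let $N\ge N_0$, and let $\mathcal D$ be partitioned into sets $G_1,G_2,G_3,G_4$ of sizes $N,2N,2N,5N$, where $G_1$ is a single population. Suppose that, for some $\tau>0$,*
$$\|z(x)/\tau-v_j\|\le\varepsilon\qquad\text{for all }x\in G_j,\ j=1,\dots,4.$$
*Then both parts produced by BS\* on $\mathcal D$ meet $G_2$.*

*Proof.* Rescaling the vectors does not affect BS\*, so take $\tau=1$. Put $\eta=\varepsilon+1/N$, which we take sufficiently small. All implied constants below are absolute.

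Since $v_1$ is strictly the longest of the vectors (2), we have $x_1\in G_1$. By Lemma 1, $C^{(N)}=G_1$. Consider a later state in which $C^{(r)}$ consists of $G_1$, of $sN$ members of $G_2$ and of $tN$ members of $G_3$, where $s,t\in[0,2]$. Then $S_r/N=T+O(\eta)$, with
$$T=v_1+sv_2+tv_3=(s+24t,\;25-2s-3t).$$
The next step chooses an available $x$ that maximizes
$$\frac{\|S_r+z(x)\|^2-\|S_r\|^2}{2N}=\langle T,v_j\rangle+O(\eta)\qquad(x\in G_j).$$
We have
$$\langle T,v_2-v_4\rangle=25+9s+261t,\qquad\langle T,v_2-v_3\rangle=25(1-s)-555t.$$
So there is an absolute constant $c$ such that the following rules apply as long as $s<2$:

1. No member of $G_4$ is chosen.
2. If $t=0$ and $s<1-c\eta$, a member of $G_2$ is chosen.
3. If $t<2$ and $s>1+c\eta$, a member of $G_3$ is chosen.

By rule 2, $x_{N+1}\in G_2$, and $s$ reaches $1-c\eta$ before $G_3$ is begun. By rules 1 and 3, $s\le1+c\eta+1/N<2$ until $G_3$ is exhausted. Hence $G_3$ is exhausted at a step $r_0$ at which $(s,t)=(1+O(\eta),2)$. By rule 1, the rest of $G_2$ comes next. Thus $x_{5N}\in G_2$ and $\mathcal D\setminus C^{(5N)}=G_4$.

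It remains to show that $N<a<5N$, since the cut then separates $x_{N+1}$ from $x_{5N}$. We have $r_0/N=4+O(\eta)$ and $S_{r_0}/N=(49,17)+O(\eta)$, so
$$f(r_0)=\frac{49^2+17^2}{4\cdot6}+O(\eta)=\frac{2690}{24}+O(\eta)>112.$$
For $r\le N$,
$$f(r)=\frac{r}{10N-r}\|z_1\|^2\le\frac{625}{9}+O(\eta)<70.$$
For $r\ge5N$, the vector $-S_r$ is a sum of $10N-r$ vectors from $G_4$, so
$$f(r)\le\frac{10N-r}{r}\big(109+O(\eta)\big)<110.$$
Hence $N<a<5N$. ∎

We now construct the distributions. Take probability measures $Q_1,Q_2,Q_3$ with pairwise disjoint supports. Point masses will do. On $\mathbb R^p$ or $L^2[0,1]$ they may instead be chosen atomless, so that independent samples almost surely repeat no value.

Since $\mu$ is affine and injective, the embeddings of the mixtures of $Q_1,Q_2,Q_3$ fill a nondegenerate triangle. Let $o$ be its centroid, and identify the plane through the origin parallel to it isometrically with $\mathbb R^2$. Choose $\tau>0$ so that the triangle contains $o+\tau u$ for every $u\in\mathbb R^2$ with $\|u\|\le26$.

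Put $u_j=v_j$ for $j\le3$. Choose distinct points $u_4,\dots,u_K\in\mathbb R^2$ within $\varepsilon/4$ of $v_4$, and let $P_j$ be the mixture with $\mu(P_j)=o+\tau u_j$. These $K$ distributions are distinct and do not depend on $N$.

Averages of i.i.d. integrable random elements of a separable Banach space converge almost surely to their mean (Ledoux and Talagrand, 1991, Corollary 7.10). Here the elements $k(\cdot,X)$ are bounded, and $\mathcal H$ is separable because $k$ is continuous and $\mathcal X$ is separable. So almost surely, for all large $N$, each $(\mu_j-o)/\tau$ is within $\varepsilon/2$ of $v_{\min(j,4)}$. The average of these vectors with weights $n_j/n$ is then within $\varepsilon/2$ of
$$(v_1+2v_2+2v_3+5v_4)/10=0.$$
After subtracting this average, we see that Lemma 4 applies with $G_j=\mathcal D_j$ for $j\le3$ and $G_4=\mathcal D_4\cup\dots\cup\mathcal D_K$. Hence BS\* divides $\mathcal D_2$.

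CURBS-I\* either returns the single cluster $\mathcal D$ or begins with this split, and it never merges clusters. In neither case is it Perfect. ∎

### Proof of Theorem 4

We show by induction on $i$ that, when there are $i$ clusters, they are intact if $i\le K$ and pure if $i\ge K$. The case $i=1$ is clear.

Let $i<K$. The clusters are intact, so at least one is mixed. By Lemma 3, each mixed cluster is split into two intact pieces. Each pure cluster is a whole population, and it is split into two pieces unless it is a singleton. The two pieces of such a population are at distance zero. Every other pair is at positive distance, because its representative distributions have disjoint supports.

The pairs at distance zero are processed first. Joining all of them leaves at least $i+1$ clusters, since each mixed cluster still contributes two. So all these pairs are joined. The clusters are then intact, and further joins keep them intact. If $i+1=K$, the resulting $K$ intact clusters must be $\mathcal D_1,\dots,\mathcal D_K$, which are also pure.

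Let $i\ge K$. All pieces are pure, and two of them are at distance zero exactly when they come from the same population. Joining all such pairs would leave $K<i+1$ clusters. The merging therefore stops before any pair at positive distance is used, and the clusters stay pure. This completes the induction and proves the POP property.

Finally, for $J=2$ the original CURBS-II\* returns the output of BS\* on $\mathcal D$. In the setting of Theorem 3 these two clusters are not intact, so the POP property fails. ∎
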